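# BOUNDED COMPONENT ANALYSIS BEYOND SUFFICIENT SCATTERING: LINEAR SAMPLE SIZE AND AN EXACT CONVEX RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Hu and Huang says that the minimum volume enclosing parallelotope (MVEP) of a noiseless, full-column-rank mixture identifies $k$ bounded sources if they are sufficiently scattered. We reach the same conclusion under a strictly weaker condition on differences of samples. We then measure the gain in a random model with independent samples, where the sources may be dependent and skewed. Each source touches its bounds at rate at least $\alpha$, and a parameter $\theta$ measures joint spread. For fixed $\theta$, the new condition holds with high probability after $O(k/\alpha)$ samples. This order cannot be improved in general, whereas sufficient scattering can require $e^{\Omega(k)}$ samples in the same model. With $k^{O(1/\theta^2)}/\alpha$ samples, a convex relaxation of the MVEP problem is exact with high probability. For fixed $\theta$ and rational data, it gives exact recovery in polynomial time.

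## 1. INTRODUCTION

Bounded component analysis (BCA) separates a linear mixture by using the bounded range of the sources in place of their independence [1, 2]. Its main guarantee asks the sources to surround a ball at the center of their bounding box. Skewed sources in high dimension rarely do so. We remove this requirement, bound the sample size that is needed, and give a condition under which the optimum can be computed.

### 1.1. The BCA model

We observe
$$x_i=A^\natural s_i^\natural,\qquad i=1,\dots,n,\tag{1}$$
where $A^\natural\in\mathbb R^{d\times k}$ has rank $k\ge2$ and no source is constant. Shift and scale each source so that its smallest value is $-1$ and its largest is $1$, and call the resulting vectors $h_i\in[-1,1]^k$. Then $x_i=A_0(h_i+b_0)$, where $A_0$ is a column scaling of $A^\natural$. The MVEP criterion of Hu and Huang [3] is
$$\min_{A,b,S}\ \det A^\top A\quad\text{subject to}\quad x_i=A(s_i+b),\ \ \|s_i\|_\infty\le1\ \text{ for all } i.\tag{2}$$

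### 1.2. Identifiability of BCA

**Definition 1.** The model is *identifiable* if (2) has a solution and, in every solution, $A$ equals $A^\natural$ up to column scaling and permutation. The sources are then determined up to scaling, permutation and shift.

Let $\mathcal B$ be the Euclidean unit ball. The sources are *sufficiently scattered* if $\operatorname{conv}\{h_i\}$ contains $\mathcal B$ and the two boundaries meet only at $\pm e_1,\dots,\pm e_k$. Theorem 1 of [3] states that this implies identifiability. It extends a theorem of Tatli and Erdogan [4] to unknown shifts, and it replaces the earlier requirement that all $2^k$ vertices be observed [2]. A complex version appears in [5]. For random binary sources, Dean, Wootters and Goldsmith [6] relate the sample size to the success of parallelotope fitting when $k\le4$.

We improve the theorem of [3] in three ways.

- **Hypothesis.** A strictly weaker deterministic condition suffices (Theorem 1).
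- **Sample size.** For $(\alpha,\theta)$-spread sources (Assumption 3) with $\theta$ fixed, that condition holds with high probability after $O(k/\alpha)$ samples (Theorem 2). This order is optimal, while the condition of [3] can need exponentially many samples (Proposition 1).
- **Computation.** Under a stronger deterministic condition, a convex program solves (2) exactly (Theorem 3). Spread sources satisfy it with high probability after $k^{O(1/\theta^2)}/\alpha$ samples (Theorem 4). The exponent is large, so this is a complexity guarantee and not a practical method.

## 2. MINIMUM VOLUME ENCLOSING PARALLELOTOPE

### 2.1. MVEP via chords

Because the shift in (2) is free, only the ranges of linear functions of the data matter, as in the criteria of [2]. Call the vectors $(h_i-h_{i'})/2$ *chords*, and let $\mathcal D$ be their convex hull. Put
$$\omega(p)=\max_{y\in\mathcal D}p^\top y,\qquad \mathcal K=\{p:\omega(p)\le1\}.$$
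Thus $\omega(p)$ is half the range of the numbers $p^\top h_i$, and $\mathcal K$ is the polar of $\mathcal D$. Note that $\omega(e_c)=1$.

**Lemma 1.** *The model is identifiable if and only if the maximizers of $|\det P|$, over $k\times k$ matrices with rows in $\mathcal K$, are exactly the signed permutation matrices.*

*Proof.* The matrix $A=A_0P^{-1}$ is feasible in (2), for some $b$ and $S$, exactly when the rows of $P$ lie in $\mathcal K$. Its objective value is $\det(A_0^\top A_0)/(\det P)^2$.

If the chords do not span $\mathbb R^k$, then $|\det P|$ is unbounded and both statements fail. Otherwise every feasible $A$ has the same range as $A_0$, so it has the form above. Finally, among feasible scaled permutation matrices, exactly the signed permutations maximize $|\det P|$. ∎

### 2.2. Identifiability

**Assumption 1 (Chord scattered).** There is a positive semidefinite matrix $M$, with $M_{cc}<1$ for all $c$, such that
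$$\{y\in[-1,1]^k: y^\top My\le1\}\subseteq\mathcal D.$$

A useful special case will be the *width condition*
$$\omega(p)>1\quad\text{for every unit vector }p\notin\{\pm e_1,\dots,\pm e_k\}.\tag{3}$$

Conditions that intersect the latent polytope with an enlarged ball are known for the simplex [7, 8]. Here the ellipsoid is arbitrary, and the hull of the chords replaces the hull of the samples. As in [4], the determinant is controlled by Hadamard's inequality.

**Theorem 1.** *Under Assumption 1, model (1) is identifiable. Moreover, sufficient scattering implies (3), and (3) implies Assumption 1.*

*Proof.* Let $\mathcal Q=\{\pm e_1,\dots,\pm e_k\}\cup M^{1/2}\mathcal B$. Assumption 1 says that the polar of $\mathcal Q$ lies in $\mathcal D$. Hence $\mathcal K\subseteq\operatorname{conv}\mathcal Q$.

Consider a nonsingular matrix with rows in $\mathcal Q$, of which $j\ge1$ come from $M^{1/2}\mathcal B$. Expand its determinant along the coordinate rows. The result is $\pm\det(UM^{1/2}E_J)$, where $U$ has $j$ rows of norm at most one and $E_J$ consists of $j$ columns of the identity. The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give
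$$\det(UM^{1/2}E_J)^2\le\det(UU^\top)\det M_{JJ}\le\prod_{c\in J}M_{cc}<1.$$
So a matrix with rows in $\mathcal Q$ has absolute determinant at most one, with equality only for signed permutations.

Now write each row of a feasible $P$ as a convex combination of distinct points of $\mathcal Q$, with positive weights. Multilinearity gives $|\det P|\le1$. If equality holds, every choice of one point per row gives a signed permutation, and all choices have the same determinant. Two signed permutations that differ in exactly one row have opposite determinants. Hence each row offers only one choice, and $P$ is a signed permutation. Lemma 1 gives identifiability.

Next, suppose the sources are sufficiently scattered and $\|p\|=1$. Both $\max_i p^\top h_i$ and $\max_i(-p^\top h_i)$ are at least one. If $\omega(p)=1$, both equal one. Then $p$ lies on the boundary of $\operatorname{conv}\{h_i\}$, so $p=\pm e_c$. This proves (3).

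Under (3), $\mathcal K$ is a polytope whose vertices other than $\pm e_c$ have norm at most some $\rho<1$. If $y\in[-1,1]^k$ and $\rho\|y\|\le1$, then $p^\top y\le1$ at every vertex $p$, so $y\in\mathcal D$. Take $M=\rho^2I$. ∎

Neither implication can be reversed.

- For the four points of $\{\pm1\}^3$ whose coordinates have product one, $\omega(p)$ is the sum of the two largest $|p_c|$. So (3) holds, although the hull has inradius $1/\sqrt3$.
- The vertices of $\{h\in[-1,1]^k:|\mathbf 1^\top h|\le a\}$ satisfy Assumption 1 for every $a>1$, with $M=\mathbf 1\mathbf 1^\top/a^2$. Condition (3) requires $a>\sqrt k$.

At $a=1$, replacing one row of the identity by $\mathbf 1^\top$ gives another feasible matrix of determinant one. So $M_{cc}<1$ cannot be relaxed to $M_{cc}\le1$.

## 3. ALGORITHM

The Frank–Wolfe method of [3] is only guaranteed to approach a stationary point. We use a convex program instead. Lin et al. [9] recover a simplex from an extremal ellipsoid after enumerating the facets of the data. We avoid enumeration by using a moment relaxation [10] with a determinant objective, as in optimal design [11].

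Polynomial-time methods for learning a transformed cube, such as [12, 13], rely on independence of the coordinates. Sum-of-squares methods have been used under other distributional assumptions for dictionary learning [14] and subspace recovery [15].

By keeping $k$ independent rows of the data matrix, we may assume $d=k$. Fix $m\ge2$. The variable is a linear functional $L$ on polynomials of degree at most $2m$ in $q\in\mathbb R^k$:
$$\begin{aligned}\text{maximize}\quad&\det L[qq^\top]\\ \text{subject to}\quad&L[1]=1,\qquad L[f^2]\ge0\ \ \text{whenever }\deg f\le m,\\&L\big[\big(1-(q^\top(x_i-x_{i'})/2)^{2m-2}\big)\,qq^\top\big]\succeq0\quad\text{for all }i,i'.\end{aligned}\tag{4}$$
The constraints are linear matrix inequalities, and the $k$th root of the objective is concave. Problem (4) relaxes (2), since averaging over the rows of $\pm A^{-1}$ turns an invertible feasible $A$ into a feasible $L$. Let $q_1,\dots,q_k$ be the rows of $A_0^{-1}$, and let $L^\natural$ be the average over the points $\pm q_c$.

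We abbreviate "sum of squares of polynomials" to SOS. A monomial is *mixed* if it involves at least two variables. Write
$$r=\|p\|^2,\qquad R=r^m-\sum_c p_c^{2m}=\sum_{\substack{|\beta|=m\\ p^\beta\text{ mixed}}}\binom m\beta p^{2\beta}.$$

**Assumption 2 (Scattered of order $m$).** There are probability distributions $\mu_1,\dots,\mu_k$ on the chords such that $G-r^m-R$ is SOS, where
$$G(p)=\sum_c p_c^2\,\mathbb E_{y\sim\mu_c}(p^\top y)^{2m-2}.$$

The algorithm does not need to know the $\mu_c$. Its second step is the standard simultaneous diagonalization [16].

> **Algorithm 1.** Solving (2) through (4)
>
> 1. Compute the moments of degrees $2$ and $2m$ of an optimal $L$.
> 2. For $t=1,\dots,k^3$, set $g=(1,t,\dots,t^{k-1})$ and $W=L[(g^\top q)^{2m-2}qq^\top]\,L[qq^\top]^{-1}$. Stop when $W$ has $k$ distinct eigenvalues.
> 3. Scale each eigenvector $\hat q_c$ so that the numbers $\hat q_c^\top x_i$ span an interval of length two. Let $b_c$ be its midpoint and set $s_i(c)=\hat q_c^\top x_i-b_c$. Solve $x_i=A(s_i+b)$ for $A$.

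**Theorem 3.** *Under Assumption 2, condition (3) holds and $L^\natural$ is optimal for (4). Every optimal $L$ agrees with $L^\natural$ in degrees $2$ and $2m$, and Algorithm 1 returns the exact solution of (2). For rational data, it can be implemented in time polynomial in the input length and $k^m$.*

*Proof.* For a unit vector $p\ne\pm e_c$, we have $\omega(p)^{2m-2}\ge G(p)\ge1+R(p)>1$. This proves (3).

*Step 1: optimality.* Substitute $p=A_0^\top q$, which sends $q_c$ to $e_c$. The last constraint of (4) becomes $L[(1-(p^\top y)^{2m-2})pp^\top]\succeq0$ for every chord $y$. Average its $(c,c)$ entry over $\mu_c$ and sum over $c$. This gives $L[G]\le L[r]$, and therefore
$$L[r^m]+L[R]\le L[r].\tag{5}$$
The polynomial
$$\Phi=r^m-mr+m-1=(r-1)^2\sum_{j=0}^{m-2}(m-1-j)r^j$$
is SOS, and (5) becomes
$$L[\Phi]+L[R]\le(m-1)(1-L[r]).\tag{6}$$
Hence $L[r]\le1$. By the arithmetic–geometric mean inequality, $\det(kL[pp^\top])\le L[r]^k\le1$. The functional $L^\natural$ attains equality.

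The sequence $L[r^j]$, $0\le j\le m$, is convex because $L[(r-1)^2r^j]\ge0$ for $j\le m-2$. Its end terms are at most one, so all its terms are. Thus $L[p^{2\beta}]\le1$ for $|\beta|\le m$. By Cauchy–Schwarz, all moments in $p$ lie in $[-1,1]$.

*Step 2: stability.* Suppose $L$ is feasible and $\det(kL[pp^\top])\ge1-\delta$, with $0\le\delta\le1/2$. The eigenvalues of $kL[pp^\top]$ satisfy $\sum_c(\lambda_c-1-\log\lambda_c)\le2\delta$, so each is $1+O(\sqrt\delta)$. Also $L[r]\ge1-\delta$, so (6) gives $L[\Phi]+L[R]\le m\delta$.

A mixed monomial of degree $2m$ has a mixed factor of degree $m$. By Cauchy–Schwarz, its moment has absolute value at most $\sqrt{L[R]}\le\sqrt{m\delta}$. For pure powers, use
$$p_c^2-p_c^{2m}=\sum_{j=0}^{m-2}(1-r)r^jp_c^2+\big(p_c^2r^{m-1}-p_c^{2m}\big).$$
Under $L$, the last bracket lies in $[0,L[R]]$. Each other term has absolute value at most $\big(L[(r-1)^2r^j]\,L[r^jp_c^4]\big)^{1/2}\le\sqrt{m\delta}$. So the moments of degrees $2$ and $2m$ are within $O(m^{3/2}\sqrt\delta)$ of those of $L^\natural$. Taking $\delta=0$ shows that they are unique at the optimum.

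*Step 3: recovery.* It follows that $Wq_c=(g^\top q_c)^{2m-2}q_c$. Each of the $k(k-1)$ nonzero polynomials $g^\top(q_c\pm q_j)$, $c<j$, has at most $k-1$ roots in $t$. So the loop stops, and its eigenvectors are the $q_c$ up to scale.

*Step 4: complexity.* Let $\Lambda$ denote a sufficiently large polynomial in the input length and $k^m$. By (3), each $q_c$ is a vertex of the rational polytope $\{q:|q^\top(x_i-x_{i'})|\le2\}$. Hence $A_0$, $A_0^{-1}$ and the moments of $L^\natural$ have polynomial bit length.

The convex set
$$\{(L,\tau):L\text{ feasible},\ \tau\ge0,\ \tau^k\le\det L[qq^\top]\}$$
has a polynomial-time membership test. By Step 1 it lies in a ball of radius $2^\Lambda$. It also contains a known ball of radius $2^{-\Lambda}$. Indeed, for the uniform distribution on a small rational cube about zero, all constraint matrices are positive definite and have polynomial bit length.

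Given such a test and such balls, the ellipsoid method maximizes a linear function, to any accuracy $\epsilon$ in value and distance to the set, in time polynomial in $\Lambda$ and $\log(1/\epsilon)$ [17, Ch. 4]. By Step 2, we obtain the required moments to any polynomial number of bits. Continued fractions then recover them exactly [17, Ch. 5]. The eigenvalues of $W$ are rational, and are found in polynomial time by factoring its characteristic polynomial [18]. ∎

## 4. PROBABILISTIC VALIDATION

We now show that both conditions hold for a broad class of sources. In this section, $h_i\in[-1,1]^k$ denotes the source vector after a fixed, unknown shift and scaling of each coordinate. This agrees with the earlier normalization once every source has taken both values $\pm1$.

**Assumption 3 ($(\alpha,\theta)$-spread).** Let $\alpha,\theta\in(0,1]$. The samples $h_1,\dots,h_n$ are independent, and the average of their laws is the law of a vector
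$$h=z+\varepsilon\circ w.$$
Here $\circ$ is the entrywise product, $w_c\ge0$, $|z_c|+w_c\le1$, and $\varepsilon$ is uniform on $\{\pm1\}^k$ and independent of $(z,w)$. For every $c$ and every set $T\not\ni c$,
$$\Pr(w_c=1)\ge\alpha,\qquad\Pr(w_j\ge3/4\text{ for all }j\in T\mid w_c=1)\ge\theta^{|T|}.$$

Thus $h$ is a random corner of a random sub-box, and the law of $(z,w)$ is otherwise unrestricted. Extracting random signs in this way is a standard device [19]. Here are three examples.

1. **Random saturation.** Take any fixed matrix with entries in $[-1,1]$. Replace each entry, independently with probability $\alpha$, by a random sign. With $w$ the indicator of replacement, the result is $(\alpha,\alpha)$-spread.

2. **Noisy clipped signals.** Take any fixed signals with $\frac1n\sum_ig_i(c)^2\le B$. Add independent $N(0,\sigma^2)$ noise, $\sigma>0$, and clip to $[-1,1]$. An entry with signal value $g$ is a mixture that gives weight at least $e^{-C_\sigma(1+g^2)}$ to a random sign. Let $w$ indicate that component. Jensen's inequality gives $\Pr(w_j=1\text{ on }T)\ge\theta_0^{|T|}$, where $\theta_0=e^{-C_\sigma(1+B)}$. So the sources are $(\theta_0,\theta_0^2)$-spread.

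3. **Independent entries.** Each entry is a random sign with probability $\alpha$, and is uniform on $[-1,1]$ otherwise. This is the type of model simulated in [3]. Taking $z=0$ and $w=|h|$ shows that it is $(\alpha,1/4)$-spread.

The signals underlying the first two examples may be related in any way across sources and across time.

For the proofs, attach to each $h_i$ a triple $(z_i,w_i,\varepsilon_i)$, drawn independently from the conditional law given $h=h_i$. Define
$$I_c^\pm=\{i:w_i(c)=1,\ \varepsilon_i(c)=\pm1\},\qquad N_c=\mathbb E|I_c^\pm|\ge\alpha n/2.$$
Let $\nu_c^\pm$ be the law of $h$ given $w_c=1$ and $\varepsilon_c=\pm1$. For every bounded $f$,
$$\mathbb E\sum_{i\in I_c^\pm}f(h_i)=N_c\,\mathbb E_{\nu_c^\pm}f.\tag{7}$$

### 4.1. Identifiability performance

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumption 3, if $0<\delta<1$ and*
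$$n\ge(2/\theta)^{C/\theta}\,\frac{k+\log(1/\delta)}{\alpha},$$
*then, with probability at least $1-\delta$, condition (3) holds and the model is identifiable.*

Put $\ell=\lceil90/\theta\rceil$ and $\eta=(\theta/170)^{2\ell}/16$. The next lemma splits a sum of random signs into its large and small terms, as in [20].

**Lemma 2.** *Let $\|p\|=1$ and $p_c=\|p\|_\infty<1$. Set $\tau=1-p_c$ and $Y=\sum_{j\ne c}p_jw_j\varepsilon_j$. Then $\Pr(|Y|>\tau\mid w_c=1)\ge4\eta$.*

*Proof.* Condition on $w_c=1$ throughout. Let $T$ index the $\ell$ largest $|p_j|$ with $j\ne c$, or all of them if there are fewer. Put $a=\sum_{j\in T}|p_j|$ and $\sigma^2=\sum_{j\notin T\cup\{c\}}p_j^2$. Then
$$\tau=\frac{1-p_c^2}{1+p_c}\le\frac{p_ca+\sigma^2}{1+p_c}\le\frac a2+\sigma.$$

Suppose first that $3a/4>\tau$. With probability at least $\frac12(\theta/2)^\ell\ge4\eta$, every $j\in T$ has $w_j\ge3/4$ and $p_j\varepsilon_j\ge0$, and the remaining sum is nonnegative. On this event $Y>\tau$.

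Otherwise $\sigma\ge\tau/3$ and $a\le4\sigma$, so $\sum_{j\ne c}p_j^2\le17\sigma^2$. Deleting fewer than $\ell$ terms from this sum leaves at least $\sigma^2$. All terms in the expansion of $\mathbb EY^{2\ell}$ are nonnegative. Keeping those with $\ell$ distinct squared factors gives
$$\mathbb EY^{2\ell}\ge(2\ell-1)!!\,(9\theta\sigma^2/16)^\ell\ge(\ell\theta\sigma^2/5)^\ell\ge2\tau^{2\ell}.$$
Comparison with Gaussian moments gives
$$\mathbb EY^{4\ell}\le(4\ell-1)!!\,(17\sigma^2)^{2\ell}\le(34\ell\sigma^2)^{2\ell}.$$
By the Paley–Zygmund inequality, $\Pr(Y^{2\ell}>\frac12\mathbb EY^{2\ell})\ge\frac14(\theta/170)^{2\ell}=4\eta$. ∎

*Proof of Theorem 2.* We first show, by the Vapnik–Chervonenkis argument [21], that the samples in $I=I_c^\pm$ meet every open halfspace of $\nu_c^\pm$-measure at least $\eta$. Let
$$\Delta=\sup_H\big(N_c\nu_c^\pm(H)-\#\{i\in I:h_i\in H\}\big),\qquad\lambda=\eta/12.$$
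By Sauer's lemma, halfspaces cut out at most
$$\sum_{j\le k+1}\binom{|I|}j\le\lambda^{-2k-2}e^{\lambda^2|I|}$$
subsets of these samples. Using (7), symmetrize with independent signs $\varsigma_i$:
$$\mathbb Ee^{\lambda\Delta}\le\mathbb E\sup_H\exp\Big(2\lambda\sum_{i\in I,\ h_i\in H}\varsigma_i\Big)\le\lambda^{-2k-2}\,\mathbb Ee^{3\lambda^2|I|}\le\lambda^{-2k-2}e^{6\lambda^2N_c}.$$
Missing a halfspace of measure at least $\eta$ forces $\Delta\ge\eta N_c$. So the probability of a miss, for some $c$ and some sign, is at most
$$2k(12/\eta)^{2k+2}e^{-\eta^2\alpha n/48}.$$
This is at most $\delta$ when $C$ is large enough. Assume there is no miss. In particular, every $I_c^\pm$ is nonempty.

Take a unit vector $p\ne\pm e_j$. After a sign change, it satisfies the hypothesis of Lemma 2 for some $c$. Given $w_c=1$, we have $p^\top h=\varepsilon_cp_c+Z+Y$ with $Z=p^\top z$. The pair $(Z,Y)$ is independent of $\varepsilon_c$ and has the same law as $(Z,-Y)$.

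Let $v$ be a median of $Z$ given $w_c=1$ and $|Y|>\tau$. Given $w_c=1$, each of the events $\{Z\ge v,\ Y>\tau\}$ and $\{Z\le v,\ Y<-\tau\}$ has probability at least $\eta$. Hence
$$\nu_c^+\{p^\top h>v+1\}\ge\eta,\qquad\nu_c^-\{p^\top h<v-1\}\ge\eta.$$
Both halfspaces contain a sample, so $\omega(p)>1$. Theorem 1 completes the proof. ∎

The next result shows that the order $k/\alpha$ is necessary, that the gain over [3] can be exponential, and that a factor exponential in $1/\theta$ is unavoidable.

**Proposition 1.**

*(a) In Example 3, the model is identifiable with probability at most $\alpha n/(k-1)$.*

*(b) In Example 1, with the all-ones matrix and $\alpha=1/2$, sufficient scattering has probability at most $ne^{-k/8}$.*

*(c) In Example 1, with the zero matrix, $k$ a power of two, $\alpha=\theta=k^{-1/2}$ and $n\ge k$, the model is identifiable with probability at most $2k(n+1)e^{-3/(8\theta)}$.*

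*Proof.* (a) Normalize as in Section 1.1, and suppose at most $k$ samples have $|h_i(1)|=1$. Some nonzero $(u,v)\in\mathbb R^{k+1}$ satisfies $u^\top h_i=v$ on these samples. Since both signs occur, $u$ is not a multiple of $e_1$. For small $t>0$, both $e_1\pm tu$ lie in $\mathcal K$. One of them, used as the first row of the identity, gives determinant at least one, so identifiability fails by Lemma 1.

Thus identifiability needs $k+1$ extreme samples of the first source. Almost surely their number is at most two more than a Binomial$(n,\alpha)$ variable. Apply Markov's inequality.

(b) The entries are independent signs with mean $1/2$. Hoeffding's inequality gives $\Pr(\mathbf 1^\top h_i\le0)\le e^{-k/8}$. If no sample has this property, the hull does not contain the origin.

(c) Let $P$ be a Hadamard matrix divided by $\sqrt k$, so $|\det P|=1$. Each entry of $Ph_i$ is a sum of independent centered terms bounded by $\theta$, with total variance $\theta$. By Bernstein's inequality, it leaves $[-1,1]$ with probability at most $2e^{-3/(8\theta)}$. Some source misses one of the values $\pm1$ with probability at most $2ke^{-1/(2\theta)}$. Outside these events $P$ is feasible, and Lemma 1 applies. ∎

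### 4.2. Exactness of Algorithm 1

**Theorem 4.** *Under Assumption 3, let $m=\lceil132/\theta^2\rceil$, $0<\delta<1$ and $n\ge k^{5m}\log(2/\delta)/\alpha$. With probability at least $1-\delta$, Assumption 2 holds, and hence so do the conclusions of Theorem 3.*

*Proof.* Put $t=m-1$ and $\kappa=\theta^2/2$, so that $\kappa m\ge66$.

*Step 1: a population certificate.* Let $\bar\mu_c$ be the law of $y=(h-h')/2$, where $h\sim\nu_c^+$ and $h'\sim\nu_c^-$ are independent. Define $\bar G$ from these laws as in Assumption 2. We show that $\bar G-r^m-2R$ is SOS.

Under $\bar\mu_c$ we have $y_c=1$, $\mathbb Ey=e_c$, and $p^\top y=p_c+U+V$, where
$$U=\tfrac12p^\top(z-z'),\qquad V=\sum_{j\ne c}p_j\xi_j,\qquad\xi_j=\tfrac12(\varepsilon_jw_j-\varepsilon_j'w_j').$$
Reversing the signs outside coordinate $c$ sends $(U,V)$ to $(U,-V)$. Exchanging the two copies outside that coordinate sends it to $(-U,-V)$. Both operations preserve the law, so $\mathbb E[U^aV^b]=0$ unless $a$ and $b$ are even. Consequently
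$$\mathbb E(p^\top y)^{2t}-\mathbb E(p_c+V)^{2t}$$
is an expectation of a sum of squares, and is therefore SOS.

Given $w$ and $w'$, the $\xi_j$ are independent and symmetric, and $|\xi_j|=(w_j+w_j')/2$ with probability at least $1/2$. For $T\not\ni c$ and positive integers $\beta_j$, Assumption 3 and $(3/4)^2\ge1/2$ give
$$\mathbb E\prod_{j\in T}\xi_j^{2\beta_j}\ge\kappa^{|T|}\,2^{-\sum_{j\in T}\beta_j}.\tag{8}$$
By symmetry,
$$\sum_cp_c^2\,\mathbb E(p_c+V)^{2t}=\sum_{|\beta|=m}g_\beta p^{2\beta},$$
where $V$ depends on $c$. Every contribution to $g_\beta$ is nonnegative, and pure powers have coefficient one. It suffices to prove $g_\beta\ge3\binom m\beta$ for mixed $p^\beta$.

Relabel the nonzero entries of $\beta$ as $\beta_1\ge\dots\ge\beta_J$, with $J\ge2$. Vandermonde's identity gives
$$\binom{2t}{2(\beta-e_1)}\ge\binom t{\beta-e_1}^2=\Big(\frac{\beta_1}m\Big)^2\binom m\beta^2.$$
Keeping only the term $c=1$, and using (8) and $\beta_1\ge m/J$, we obtain
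$$g_\beta\ge J^{-2}\binom m\beta^2\kappa^{J-1}2^{-(m-\beta_1)}.$$

For $B\ge2b\ge2$, we have $\binom Bb\ge2^{b-1}(B-b+1)\ge2^bB/4$. Apply this with $b=\beta_j$ and $B=\beta_1+\dots+\beta_j\ge jm/J$, for $j=2,\dots,J$. Since $J!\ge J^Je^{1-J}$,
$$\binom m\beta\ge2^{m-\beta_1}\prod_{j=2}^J\frac{jm}{4J}\ge2^{m-\beta_1}J\Big(\frac m{4e}\Big)^{J-1}.$$
Finally $J\le2^{J-1}$, so $g_\beta/\binom m\beta\ge(\kappa m/8e)^{J-1}\ge3$.

*Step 2: passing to the samples.* Let $\zeta=\kappa k^{-2m}/17$. For a monomial $f$ of degree at most $2m$, consider
$$\sum_{i\in I_c^\pm}\big(f(h_i)-\mathbb E_{\nu_c^\pm}f\big).$$
It has mean zero by (7). It is a sum of $n$ independent terms bounded by two, with total variance at most $4N_c$. By Bernstein's inequality, its absolute value exceeds $\zeta N_c/4$ with probability at most $2e^{-\zeta^2N_c/140}$. Also $\Pr(|I_c^\pm|<N_c/2)\le e^{-N_c/8}$.

Our choice of $n$ gives $\zeta^2N_c/140\ge k^m\log(2/\delta)/(19m^2)$. There are at most $(k+1)^{2m}$ monomials, and $m\ge132$. By a union bound, with probability at least $1-\delta$, all these empirical moments on all the sets $I_c^\pm$ are accurate to $\zeta/2$.

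On this event, let $\hat\mu_c$ be the law of $(h_i-h_{i'})/2$ for a uniform pair in $I_c^+\times I_c^-$. Expanding the products shows that its moments of degree at most $2m$ are within $\zeta$ of those of $\bar\mu_c$.

We now reweight $\hat\mu_c$ so that its mean is exactly $e_c$. Let $u$ be $y$ with coordinate $c$ deleted, and put $\bar u=\mathbb E_{\hat\mu_c}u$ and $\Sigma=\mathbb E_{\hat\mu_c}uu^\top$. By (8),
$$\mathbb E_{\bar\mu_c}uu^\top\succeq\operatorname{diag}(\mathbb E\xi_j^2)\succeq(\kappa/2)I,$$
so $\Sigma\succeq(\kappa/4)I$. Give each chord the weight $1-u^\top\Sigma^{-1}\bar u$, which is within $4k\zeta/\kappa\le1/2$ of one, and normalize. The resulting distribution $\mu_c$ satisfies $\mathbb E_{\mu_c}u=0$. Its moments differ from those of $\bar\mu_c$ by at most
$$\zeta+16k\zeta/\kappa\le k^{1-2m}.$$

*Step 3: absorbing the error.* Define $G$ from these $\mu_c$. The absolute values of the coefficients of $G-\bar G$ sum to at most $k\cdot k^{2m-2}\cdot k^{1-2m}=1$. The coefficients of $p_c^{2m}$ and $p_c^{2m-1}p_j$ vanish, because $y_c=1$ and $\mathbb Ey=e_c$ under both $\mu_c$ and $\bar\mu_c$.

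Every remaining monomial has all exponents at most $2m-2$. Sort its $2m$ factors and deal them alternately into two piles. This writes it as $p^\beta p^{\beta'}$, with both factors mixed and of degree $m$. Then
$$R\pm p^\beta p^{\beta'}=\Big(R-\tfrac12p^{2\beta}-\tfrac12p^{2\beta'}\Big)+\tfrac12\big(p^\beta\pm p^{\beta'}\big)^2$$
is SOS. The polynomial $R+G-\bar G$ is a convex combination of such polynomials and $R$, so it is SOS too. Adding $\bar G-r^m-2R$ from Step 1 shows that $G-r^m-R$ is SOS. ∎
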